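# ON THE EXISTENCE OF A TROJANED TWIN UNDER ADVERSARIAL TRAINING

Claude

*Autonomous unpublished manuscript*

## Abstract

A Trojaned twin agrees with a clean model on ordinary inputs and reverses its prediction when a fixed trigger is added. We ask how large the trigger must be, whatever the data distribution, if both behaviors have to withstand the perturbations used in adversarial training. We answer this exactly for high-dimensional inputs with coordinates in a unit interval and for triggers that are faint in every coordinate. With trigger norm $\xi$ and Euclidean training radius $r$, the worst-case trade-off between clean error and attack success is that of two unit-variance Gaussians at distance $\xi K(2r/\xi)$, where

$$K(t)=\max_{\arcsin t\le\varphi\le\pi/2}\,(2\pi-2\varphi-\pi\sin\varphi)\sqrt{1-\frac{t^2}{\sin^2\varphi}},\qquad 0<t<1. \tag{1}$$

A trigger of random signs attains this trade-off on every distribution. On an explicit distribution, no faint trigger does better, however it is optimized. As a consequence, we obtain the sharp distribution-free threshold at which poisoning forces a backdoor through adversarial training.

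## 1 Introduction

In a Trojan attack, mislabeled examples carrying a trigger are mixed into a training set. The resulting model is accurate until the trigger appears (Gu et al., 2017). The paper *On the Existence of a Trojaned Twin Model* (Anonymous), which we call the TTM paper, formalizes the outcome as a *twin* of the Bayes predictor. It builds a trigger from adversarial perturbations of clean models and reports that the attack survives adversarial training (Madry et al., 2018).

Its theory does not cover that observation. The theorems contain no training radius, they assume a direction that already fools the Bayes predictor, and their success rate depends on the distribution. This leads to our question:

*How much attack success can a trigger of norm $\xi$ guarantee against adversarial training of radius $r$, if nothing is known about the data?*

One might expect the defender simply to subtract $2r$ from the trigger norm, as happens for isotropic Gaussian data. The worst case is different. A small radius costs the attacker an amount of order $r^{2/3}$, and the most resistant distribution changes with $r$.

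Our contributions are as follows.

1. **Existence.** Every model on every distribution in a high-dimensional cube has a robust twin with the trade-off given by (1). The coordinates may be arbitrarily dependent, and the trigger does not depend on the data.
2. **Optimality.** We construct a balanced, robustly separable task on which this trade-off cannot be improved.
3. **Enforcement.** At a small poisoning rate $\rho$, the threshold for forcing a backdoor on every robustly separable task is $\xi K(2r/\xi)=\sqrt{2\ln(1/\rho)}$.

## 2 Background

Theories of Trojan attacks can be grouped by what they assume. Manoj & Blum (2021) work with the capacity of the hypothesis class. Wang et al. (2024) bound the risks of a poisoned model through the tails of the data, and find the order of the necessary trigger norm for Gaussian classes. Flynn et al. (2026) and Seddik & Seddik (2026) give precise analyses of particular learners on Gaussian mixtures. Yang et al. (2026) derive a data-independent trigger from a linear separability criterion under an image prior. Gao et al. (2022) study adversarial training as a defense experimentally. We know of no earlier distribution-free trade-off that is sharp in the training radius.

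A second group of works concerns the detection of a weak shift. Pairing a nonlinear score with a least favorable distribution is the method of Huber (1964); see Kassam & Poor (1985) for its use in detection. On a unit interval, the cosine-squared density has the least Fisher information, $(2\pi)^2$ (Huber, 1974). Products of this density also appear in recent work on vector balancing (Guo et al., 2026; Akbas & Sra, 2026; Ercan, 2026). These results concern the endpoint $r=0$, where $K$ tends to $2\pi$, and we claim no novelty there. Our subject is $r>0$, where the score, the constant and the extremal distribution all change.

We also borrow three tools. Random spread-out patterns come from watermarking (Cox et al., 1997). The near-Gaussianity of typical projections goes back to Sudakov (1978) and Diaconis & Freedman (1984). Lower bounds on adversarial risk by couplings are due to Bhagoji et al. (2019) and Pydi & Jog (2020), who treat a given pair of distributions. Here we optimize over the distribution as well.

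## 3 Theory and Method

Section 3.1 defines robust twins. Section 3.2 determines when they exist, Section 3.3 shows when poisoning enforces them, and Section 3.4 gives a construction for finite dimension. All proofs are in Appendix A.

### 3.1 A Formalization of Robust Twins

Let $I=[-\frac12,\frac12]$ be the range of a pixel, $\|\cdot\|$ the Euclidean norm and $\Phi$ the standard normal distribution function. A *task* consists of a distribution $\mu$ on $I^d$ and a clean model $f^*$. Models are Borel functions $\mathbb R^d\to[0,1]$, and $X\sim\mu$. As in the TTM paper's definition, triggered inputs are not clipped.

**Definition 1 (Robust twin).** A model $\tilde f$ is an *$r$-robust $(\varepsilon,\delta)$-twin* of $f^*$ with trigger $v$ if

$$\mathbb E\sup_{\|u\|\le r}\big(\tilde f(X+u)-f^*(X+u)\big)^2\le\varepsilon,$$

$$\mathbb P\Big[\sup_{\|u\|\le r}\big(1-\tilde f(X+v+u)-f^*(X+u)\big)^2\le\varepsilon\Big]\ge\delta.$$

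For $r=0$ this is Definition 1 of the TTM paper.

**Definition 2 (Faint triggers).** A sequence $v_d\in\mathbb R^d$ is *faint with budget $\xi$* if $\|v_d\|\le\xi$ and $\|v_d\|_\infty\to0$. The *random-sign trigger* is $\xi s/\sqrt d$, with $s$ uniform on $\{-1,1\}^d$.

Some such restriction is needed, since adding more than $1+2r$ to one pixel gives a trivial attack. Also, if $\xi\le2r$, the perturbation balls around $x$ and $x+v$ always meet. We therefore fix $\xi>2r>0$ and $0<\varepsilon<\frac14$, and put

$$t=\frac{2r}{\xi},\qquad S=\xi K(t),\qquad \bar\varepsilon=\frac{\varepsilon}{(1-\sqrt\varepsilon)^2},\qquad \delta^*=\Phi\big(\Phi^{-1}(\bar\varepsilon)+S\big).$$

### 3.2 A Universal Trigger and the Most Resistant Data

Both bounds come from one construction on $I$. For $\lambda=\cos\varphi\in(0,1)$ and $|\theta|\le\pi/2$, define

$$D(\theta)=1-\lambda\cos\theta,\qquad k=\int_{-\pi/2}^{\pi/2}\Big(\frac1D-1\Big)=\frac{2\pi-2\varphi}{\sin\varphi}-\pi,\qquad x(\theta)=\frac1k\int_0^\theta\Big(\frac1D-1\Big).$$

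The map $\theta\mapsto x(\theta)$ is an increasing bijection onto $I$.

**Definition 3 (Score and resistant law).** The *score* $\psi$ is given by $\psi(x(\theta))=\lambda\sin\theta/k$ and is extended outside $I$ with slope one. The *resistant law* $p$ is the probability measure on $I$ with

$$\mathbb E_p\,g=\frac1N\left[\int_{-\pi/2}^{\pi/2}\frac{g(x(\theta))}{D(\theta)^2}\,d\theta+\frac{g(-\frac12)+g(\frac12)}{\lambda}\right],$$

where $N$ is the normalizing constant.

Unless stated otherwise, $\lambda$ is the solution of

$$t^2=(1-\lambda^2)\,\frac{2+\pi\lambda}{2+\pi\lambda+k\lambda}. \tag{2}$$

The right side decreases continuously from $1$ to $0$, so there is exactly one solution. Put $m=\sqrt{1-\lambda^2-t^2}>0$, and write $\|g\|_\nu$ for the $L^2(\nu)$ norm.

**Proposition 1 (Saddle point).**

*(a) For every probability measure $\nu$ on $I$,*

$$\mathbb E_\nu\psi'-t\|\psi'\|_\nu\ \ge\ \tfrac12\big(k^2\|\psi\|_\nu^2+m^2\big)\ \ge\ km\|\psi\|_\nu .$$

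*(b) We have $\|\psi'\|_p=t$ and $k^2\|\psi\|_p^2=\mathbb E_p[\psi'(1-\psi')]=m^2$. Every $g\in C^1(\mathbb R)$ satisfies*

$$\mathbb E_p\,g'-t\|g'\|_p\le km\|g\|_p .$$

*(c) $km=K(t)$. Moreover,*

$$K(t)=2\pi-\big(\tfrac32(2\pi)^{1/3}(\pi+2)^{2/3}+o(1)\big)t^{2/3}\quad(t\to0),\qquad K(t)\sim2(1-t)\quad(t\to1).$$

To interpret this, consider the statistic $d^{-1/2}\sum_i s_i\,g(x_i)$ on an image with pixel histogram $\nu$. To first order, the trigger raises it by $\xi\,\mathbb E_\nu g'$, and a perturbation moves it by at most $r\|g'\|_\nu$. Its standard deviation over the signs is $\|g\|_\nu$. Part (a) says that one score achieves a signal-to-noise ratio of at least $S$ on every image.

**Theorem 1 (Existence of robust twins).** *Let $\delta<\delta^*$. There is a sequence $\zeta_d\to0$, depending only on $\xi,r,\varepsilon,\delta$, with the following property. For every task in dimension $d$, with probability at least $1-\zeta_d$, the random-sign trigger admits an $r$-robust $(\varepsilon,\delta)$-twin.*

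For the converse, fix an integer $n>4(\xi+r)^2$. In the *resistant task*, the label $Y$ is uniform on $\{0,1\}$ and the first $n$ pixels equal $Y-\frac12$. The remaining pixels are independent draws from $p$, independent of $Y$. The clean model is $f^*(x)=\mathbf 1\{x_1+\dots+x_n>0\}$, whose margin exceeds $\xi+r$.

**Theorem 2 (Optimality).** *Let $v_d$ be faint with budget $\xi$. If the resistant task has $r$-robust $(\varepsilon,\delta_d)$-twins with triggers $v_d$, then $\limsup_d\delta_d\le\delta^*$.*

**Remark 1.** Theorem 2 allows the attacker to know the distribution and to use any architecture. Optimizing a faint trigger on the data can help on a particular task, but asymptotically it cannot improve the worst-case guarantee of random signs.

**Remark 2.** The two atoms of $p$ have total mass $2t^2/(2+\pi\lambda)$, which tends to one as $2r$ approaches $\xi$. Under strong adversarial training, the resistant images are almost black-and-white.

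### 3.3 Enforcing a Robust Twin via Poisoning

Call a task *$r$-separable* if $f^*$ is binary and, with $Y=f^*(X)$, almost surely $f^*(X+u)=Y$ for all $\|u\|\le r$. If a fraction $\rho\in(0,1)$ of the data is triggered and relabeled, the adversarial training objective for a binary classifier is

$$R_v(f)=(1-\rho)\,\mathbb P\big[\exists\,\|u\|\le r:\ f(X+u)\ne Y\big]+\rho\,\mathbb P\big[\exists\,\|u\|\le r:\ f(X+v+u)\ne1-Y\big].$$

Let $B_\rho(S)=\inf_{c\in\mathbb R}\,[(1-\rho)\Phi(-c)+\rho\,\Phi(c-S)]$.

**Corollary 1 (Poisoning threshold).**

*(a) Fix $\gamma>0$. For the random-sign trigger, $\inf_fR_v(f)\le B_\rho(S)+\gamma$ with probability tending to one as $d\to\infty$, uniformly over $r$-separable tasks.*

*(b) On the resistant task, every faint sequence with budget $\xi$ satisfies $\liminf_d\inf_fR_{v_d}(f)\ge B_\rho(S)$ and $R_{v_d}(f^*)=\rho$.*

*(c) Let $\rho\to0$ and $\ell=\sqrt{2\ln(1/\rho)}$. Then $B_\rho(S)/\rho\to0$ if $S-\ell\to+\infty$, and $B_\rho(S)/\rho\to1$ if $S-\ell\to-\infty$.*

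**Remark 3.** Take $d\to\infty$ first and then $\rho\to0$. Above the threshold, every classifier with excess risk $o(\rho)$ has clean error $o(\rho)$ and attack success $1-o(1)$, on every separable task. Below the threshold, the clean model of the resistant task has excess risk $o(\rho)$, and it ignores the trigger completely.

### 3.4 Algorithm in Finite Dimension

The twin in Theorem 1 uses a second-moment matrix of the data. The following version needs no data and works in every dimension.

**Algorithm 1** (input: $d,\xi,f^*$ and any $\lambda\in(0,1)$)

1. Set $\eta=\xi/\sqrt d$, draw $s\in\{-1,1\}^d$ uniformly, and put $v=\eta s$.
2. Form the gate $A=\{z:\sum_i\psi(s_iz_i-\eta/2)>0\}$.
3. Output $\tilde f(z)=1-f^*(z-v)$ on $A$, and $\tilde f(z)=f^*(z)$ elsewhere.

**Proposition 2 (Finite-dimensional guarantee).** *For every $x\in I^d$, each of the events*

$$\{\exists\,\|u\|\le r:\ x+u\in A\},\qquad\{\exists\,\|u\|\le r:\ x+v+u\notin A\}$$

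*has probability, over $s$, at most*

$$\exp\Big(-\frac{k^2}{8}\big[\xi^2(1-\lambda^2-2\lambda k\eta)-4r^2\big]\Big).$$

With $\lambda$ from (2), the exponent tends to $-S^2/8$ as $\eta\to0$. The gate is a network with one hidden layer and activation $\psi$.

## 4 Numerical Illustration

Table 1 compares $K(t)$ with two simpler quantities. The value $2\pi(1-t)$ would hold if adversarial training only subtracted $2r$ from the budget. The value $2(1-t)$ is the guarantee of the linear score $g(x)=x$.

*Table 1: Separation per unit of trigger norm.*

| $t=2r/\xi$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $2\pi(1-t)$ | 5.65 | 4.71 | 3.14 | 1.57 | 0.63 |
| $K(t)$ | **4.59** | **3.29** | **1.81** | **0.74** | **0.26** |
| $2(1-t)$ | 1.80 | 1.50 | 1.00 | 0.50 | 0.20 |

For a finite-dimensional example, take $224\times224$ color images, $r=3$ and $\xi=10$. The trigger changes each coordinate by less than $7/255$. With $\lambda=0.6$, both probabilities in Proposition 2 are below $4\times10^{-7}$ for every image.

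## 5 Summary

We determined the exact high-dimensional, distribution-free trade-off for Trojaned twins under Euclidean adversarial training, together with an optimal trigger and a most resistant distribution. The existence results require a hypothesis class that can express the gate, and the poisoning result concerns population risk. We have not determined the exact trade-off for clipped triggers or for triggers that are not faint.

## 6 Reproducibility Statement

No models were trained. The numbers in Section 4 are evaluations of (1) and Proposition 2.

## 7 Ethics Statement

The results quantify the limits of a common defense against a known type of attack. They show when a training radius should not be relied on as protection against poisoning.

## References

- E. Akbas and S. Sra. Tighter bounds on Komlós discrepancy: existence and algorithmic results. arXiv:2609.27172, 2026.
- Anonymous. On the existence of a Trojaned twin model. Manuscript under double-blind review.
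- A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- I. Cox, J. Kilian, F. T. Leighton and T. Shamoon. Secure spread spectrum watermarking for multimedia. IEEE Trans. Image Process., 1997.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist., 1984.
- E. Ercan. Vector balancing in convex order. arXiv:2609.38228, 2026.
- D. Flynn, H. Y. Goldhirsh, J. P. Keating and I. Seroussi. When stronger triggers backfire: a high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.
- Y. Gao et al. On the effectiveness of adversarial training against backdoor attacks. arXiv preprint, 2022.
- T. Gu, B. Dolan-Gavitt and S. Garg. BadNets. arXiv:1708.06733, 2017.
- S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
- P. J. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
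- P. J. Huber. Fisher information and spline interpolation. Ann. Statist., 1974.
- S. A. Kassam and H. V. Poor. Robust techniques for signal processing: a survey. Proc. IEEE, 1985.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- N. S. Manoj and A. Blum. Excess capacity and backdoor poisoning. NeurIPS, 2021.
- M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
- I. Seddik and M. E. A. Seddik. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.
- V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. Dokl. Akad. Nauk SSSR, 1978.
- G. Wang et al. Demystifying poisoning backdoor attacks from a statistical perspective. ICLR, 2024.
- Y. Yang et al. Checkerboard: closed-form and data-independent trigger design for clean-label backdoor attacks. arXiv:2605.01298, 2026.

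## A Proofs of the Theoretical Results

### A.1 Preliminaries

For a Borel set $A\subset\mathbb R^d$, let $A^+$ be the set of points whose closed $r$-ball meets $A$. Let $A^-$ be the set of points whose closed $r$-ball lies in $A$. These sets, and the suprema in Definition 1, are universally measurable.

Differentiating Definition 3 gives $\psi'(x(\theta))=D(\theta)$, which tends to $1$ at the endpoints. Thus $\psi$ is odd and $C^1$, with $0<\psi'\le1$, and

$$(1-\psi')^2=(\lambda^2-k^2\psi^2)_+\quad\text{on }\mathbb R. \tag{3}$$

On $I$ the positive part can be dropped. The right side of (3) is $2\lambda k$-Lipschitz, so

$$|\psi'(y)-\psi'(z)|\le\sqrt{2\lambda k\,|y-z|}. \tag{4}$$

**Lemma 1 (Typical signs).** *Let $\chi:\mathbb R\to[0,1]$ have three bounded derivatives. Let $(b,\tau)$ be random in $\mathbb R^d\times\mathbb R$, with $b$ bounded, and let $b'$ be an independent copy of $b$. Put*

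$$F(s)=\mathbb E_{b,\tau}\,\chi(\langle s,b\rangle+\tau),\qquad \bar F=\mathbb E\,\chi(\|b\|Z+\tau),$$

*where $Z$ is an independent standard normal. For uniform signs $s$,*

$$\mathbb E_s(F(s)-\bar F)^2\le C_\chi\big(\mathbb E\|b\|_3^3+\mathbb E|\langle b,b'\rangle|\big).$$

*Proof.* For $j\le3$ we have $|\partial_i^jF|\le C_\chi\mathbb E|b_i|^j$. By the product rule and Hölder's inequality, $|\partial_i^3(F-\bar F)^2|\le C_\chi\mathbb E|b_i|^3$ after enlarging the constant.

Replace the signs one at a time by standard normals. The first two moments agree, so Taylor's theorem bounds the total change in expectation by $C_\chi\mathbb E\|b\|_3^3$. For a standard Gaussian vector $g$, we have $\mathbb EF(g)=\bar F$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2\le\|\chi'\|_\infty^2\,\mathbb E|\langle b,b'\rangle|.\qquad\square$$

### A.2 Proof of Proposition 1

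**(a)** On $I$, equation (3) reads

$$2\psi'=(\psi'^2+t^2)+(k^2\psi^2+m^2). \tag{5}$$

Integrate against $\nu$ and apply $y^2+z^2\ge2yz$ to each bracket. This argument does not use (2), so it applies to every $\lambda>0$ with $\lambda^2+t^2\le1$.

**(b)** The function $1-\psi'$ vanishes at the atoms, and $dx/d\theta=\lambda\cos\theta/(kD)$. Integration by parts gives

$$N\,\mathbb E_p[(1-\psi')g']=k\int\frac1D\,\frac{d}{d\theta}g(x(\theta))\,d\theta=k\big[g(\tfrac12)-g(-\tfrac12)\big]+k\int\frac{\lambda\sin\theta}{D^2}\,g(x(\theta))\,d\theta .$$

Since $\psi(\pm\frac12)=\pm\lambda/k$, this says

$$\mathbb E_p[(1-\psi')g']=k^2\,\mathbb E_p[\psi g]. \tag{6}$$

Taking $g=\psi$, and computing directly from Definition 3, we find

$$k^2\|\psi\|_p^2=\mathbb E_p[\psi'(1-\psi')]=\frac kN,\qquad\|\psi'\|_p^2=\frac{\pi+2/\lambda}{N}.$$

The sum of these two quantities is $\mathbb E_p\psi'$. Integrating (5) then shows that the sum equals $1-\lambda^2$. This determines $N$ and identifies $\|\psi'\|_p^2$ with the right side of (2). Hence $\|\psi'\|_p=t$ and $k\|\psi\|_p=m$. By (6) and Cauchy–Schwarz,

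$$\mathbb E_p\,g'=\mathbb E_p[\psi'g']+k^2\mathbb E_p[\psi g]\le t\|g'\|_p+km\|g\|_p.$$

**(c)** For $\arcsin t\le\tilde\varphi<\pi/2$, let $\tilde k,\tilde m,\tilde\psi$ correspond to $\tilde\lambda=\cos\tilde\varphi$. The objective in (1) at $\tilde\varphi$ is $\tilde k\tilde m$, and it vanishes at $\pi/2$. Apply (a) to $\tilde\psi$ with $\nu=p$, and apply (b) with $g=\tilde\psi$. This gives $\tilde k\tilde m\le km$, so $K(t)=km$.

As $t\to0$, the choice $\varphi=t^{2/3}$ shows that $K(t)\to2\pi$. Every maximizer must therefore satisfy $\varphi\to0$ and $t/\varphi\to0$. In that range the objective is

$$2\pi-(1+o(1))\big[(\pi+2)\varphi+\pi t^2/\varphi^2\big].$$

The bracket is smallest at $\varphi^3=2\pi t^2/(\pi+2)$, which gives the first expansion.

As $t\to1$, all admissible $\lambda$ tend to zero and $k\sim2\lambda$. The maximum of $2\lambda\sqrt{1-t^2-\lambda^2}$ is $1-t^2\sim2(1-t)$. $\square$

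### A.3 Proof of Theorem 1

**Lemma 2 (A robust gate).** *Let $\alpha\in(0,1)$ and $\delta<\Phi(\Phi^{-1}(\alpha)+S)$, and let $v$ be the random-sign trigger. With probability $1-o(1)$, uniformly in $\mu$, there is an open set $A$ with $\mathbb P[X\in A^+]\le\alpha$ and $\mathbb P[X+v\in A^-]\ge\delta$.*

*Proof.* Choose $c\in\mathbb R$ and $\gamma\in(0,1)$ such that

$$\Phi(-c)<\alpha,\qquad\Phi((1-\gamma)S-c)>\delta.$$

Put $\kappa=\gamma\xi m^2/8$. Implicit constants below do not depend on $d$ or $\mu$. Define

$$a(z)=d^{-1/2}(\psi(z_i))_{i\le d},\qquad M(z)=\frac1d\sum_i\psi'(z_i),\qquad L(z)=\Big(\frac1d\sum_i\psi'(z_i)^2\Big)^{1/2}.$$

*Step 1: remove the dominant directions.* The matrix $\Sigma=\mathbb E[a(X)a(X)^\top]$ has diagonal entries at most $1/d$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $d^{-1/2}$, and put $b(z)=a(z)-\Pi a(z)$.

Since $\Pi\preceq\sqrt d\,\Sigma$, we have $\operatorname{tr}\Pi\le\sqrt d$ and $\Pi_{ii}\le d^{-1/2}$. On $I^d$ we have $\|b\|\le\|a\|\le1$ and $|(\Pi a)_i|\le\sqrt{\Pi_{ii}}$, so $\|b\|_\infty\le2d^{-1/4}$. For an independent copy $\hat X$ of $X$, it follows that

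$$\mathbb E\|b(X)\|_3^3\le2d^{-1/4},\qquad\mathbb E\langle b(X),b(\hat X)\rangle^2=\operatorname{tr}\big[(\Sigma-\Pi\Sigma)^2\big]\le d^{-1/2}. \tag{7}$$

Also $\mathbb E\|\Pi s\|^2\le\sqrt d$, so $\|\Pi s\|\le d^{1/3}$ with probability at least $1-d^{-1/6}$. Step 2 takes place on this event.

*Step 2: define and expand the gate.* Let

$$H(z)=\langle s,b(z)\rangle-c\|b(z)\|,\qquad G(z)=H(z)-rL(z)-2\kappa,\qquad A=\{G>0\}.$$

Take $x\in I^d$ and $\|w\|\le\xi+r$. Since $\psi$ is $1$-Lipschitz, $\|a(x+w)-a(x)\|=O(d^{-1/2})$. From (4) and $\|w\|_1\le\sqrt d\|w\|$, we get $|L(x+w)-L(x)|=O(d^{-1/4})$. From (4) and $\sum_i|w_i|^{3/2}\le d^{1/4}\|w\|^{3/2}$, we get

$$\langle s,a(x+w)-a(x)\rangle=d^{-1/2}\sum_is_i\psi'(x_i)w_i+O(d^{-1/4}).$$

Replacing $a$ by $b$ changes the left side by $O(\|\Pi s\|d^{-1/2})$. Uniformly in $x$ and $w$, therefore,

$$G(x+w)=H(x)+d^{-1/2}\sum_is_i\psi'(x_i)w_i-rL(x)-2\kappa+O(d^{-1/6}).$$

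The term linear in $w$ equals $\xi M(x)$ for $w=v$. For $w=u$ with $\|u\|\le r$, its absolute value is at most $rL(x)$.

Apply Proposition 1(a) to the empirical measure of $x_1,\dots,x_d$. It shows that $\xi M(x)-2rL(x)$ is at least $S\|b(x)\|$ and also at least $\xi m^2/2$. A convex combination of these bounds is $(1-\gamma)S\|b(x)\|+4\kappa$. For large $d$ and all $\|u\|\le r$, we conclude that

$$G(x+u)\le H(x)-\kappa,\qquad G(x+v+u)\ge H(x)+(1-\gamma)S\|b(x)\|+\kappa. \tag{8}$$

*Step 3: average over the data.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\kappa,\infty)$. By (8),

$$\mathbb P[X\in A^+]\le\mathbb E_X\chi(H(X)),\qquad\mathbb P[X+v\in A^-]\ge\mathbb E_X\chi\big(H(X)+(1-\gamma)S\|b(X)\|+\kappa\big).$$

By Lemma 1 and (7), the two right sides have mean squared distance $O(d^{-1/4})$, over $s$, from their Gaussian counterparts. These satisfy

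$$\mathbb E\chi\big(\|b(X)\|(Z-c)\big)\le\Phi(-c),$$

$$\mathbb E\chi\big(\|b(X)\|(Z-c+(1-\gamma)S)+\kappa\big)\ge\Phi((1-\gamma)S-c).$$

Chebyshev's inequality and the choice of $c,\gamma$ finish the proof. $\square$

To prove Theorem 1, apply Lemma 2 with $\alpha=\bar\varepsilon$. Set $\tilde f=f^*$ outside $A$. For $z\in A$, let $\tilde f(z)$ be the point of $[\sqrt\varepsilon,1-\sqrt\varepsilon]$ nearest to $1-f^*(z-v)$.

Then $|\tilde f-f^*|\le(1-\sqrt\varepsilon)\mathbf 1_A$, so the expectation in Definition 1 is at most $(1-\sqrt\varepsilon)^2\bar\varepsilon=\varepsilon$. The success event in Definition 1 holds whenever $X+v\in A^-$. $\square$

### A.4 Proof of Theorem 2

We move each triggered input by at most $2r$ so that its law becomes a small tilt of the clean law.

**Lemma 3 (Coupling).** *For all small real $h$, there is a coupling of $V\sim p$ and $V_h\sim(1+hk^2\psi)p$ such that*

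$$V_h=V+h(1-\psi'(V))+o(h),$$

*with a deterministic uniform bound on the remainder.*

*Proof.* Let $q:[0,1]\to I$ be the quantile function of $p$. It is constant on two end intervals of length $1/(N\lambda)$. Between them, parametrize $y\in[0,1]$ by $\theta$, so that $q(y)=x(\theta)$ and $dy=d\theta/(ND^2)$. There

$$q'=N\lambda D\cos\theta/k,$$

which vanishes at $\theta=\pm\pi/2$. Thus $q$ is $C^1$ on $[0,1]$.

Put $T(y)=-k^2\int_0^y\psi(q(z))\,dz$. By symmetry, $T(0)=T(1)=0$. At $\theta=-\pi/2$ we have $T=k/N$, and on the middle interval $dT/d\theta=-k\lambda\sin\theta/(ND^2)$. Hence $T=k/(ND)$ there. It follows that

$$q'T=1-\psi'\circ q$$

on all of $[0,1]$, both sides being zero on the end intervals.

For small $h$, the map $y\mapsto y-hT(y)$ is an increasing bijection of $[0,1]$. Take $U$ uniform on $[0,1]$ and solve $U_h-hT(U_h)=U$. Then $U_h$ has density $1+hk^2\psi\circ q$, and $U_h=U+hT(U)+O(h^2)$ uniformly. Set $V=q(U)$ and $V_h=q(U_h)$, and use the uniform continuity of $q'$. $\square$

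**Lemma 4 (No better gate).** *Consider the resistant task, with $v=v_d$ faint with budget $\xi$. If Borel sets $A=A_d$ satisfy $\mathbb P[X\in A^+]\le\alpha\in(0,1)$, then*

$$\limsup_d\mathbb P[X+v\in A^-]\le\Phi(\Phi^{-1}(\alpha)+S).$$

*Proof.* Pass to a subsequence that attains the limit superior and along which $\|v\|\to\xi_0\le\xi$. Fix $0<\gamma\le m^2$ and put $h_i=(1+\gamma)v_i$. Set $X_i'=X_i$ for $i\le n$. For $i>n$, couple $(X_i,X_i')$ by Lemma 3 with parameter $h_i$, independently over $i$.

Let $w=X+v-X'$. Its first $n$ coordinates contribute $o(1)$ to $\|w\|^2$. For the others, uniformly,

$$w_i=v_i\big[\psi'(X_i)-\gamma(1-\psi'(X_i))+o(1)\big].$$

By Proposition 1(b),

$$\mathbb E_p\big[(\psi'-\gamma(1-\psi'))^2\big]\le t^2-2\gamma m^2+\gamma^2\le t^2-\gamma m^2.$$

Thus $\mathbb E\|w\|^2\le4r^2-\gamma m^2\xi^2+o(1)$, while $\operatorname{Var}\|w\|^2=O(\sum_iv_i^4)\to0$. Hence $\|w\|\le2r$ with probability tending to one.

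On that event, the $r$-balls around $X+v$ and $X'$ share a point. Therefore

$$\mathbb P[X+v\in A^-]\le\mathbb P[X'\in A^+]+o(1). \tag{9}$$

The log-likelihood ratio of the law of $X'$ to the law of $X$ is

$$\Lambda=\sum_{i>n}\log\big(1+h_ik^2\psi(X_i)\big).$$

The variables $\psi(X_i)$ are bounded, independent and centered, with $k^2\|\psi\|_p=K(t)$, and $\max_i|h_i|\to0$. A second-order expansion and the Lindeberg central limit theorem give

$$\Lambda\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2),\qquad\sigma=(1+\gamma)\xi_0K(t)\le(1+\gamma)S.$$

For every $\tau>0$,

$$\mathbb P[X'\in A^+]\le\tau\alpha+\mathbb E(e^\Lambda-\tau)_+=\tau\alpha+1-\mathbb E\min(e^\Lambda,\tau).$$

The last expectation converges because its integrand is bounded and continuous. With $\log\tau=-\sigma\Phi^{-1}(\alpha)-\sigma^2/2$, the right side tends to $\Phi(\Phi^{-1}(\alpha)+\sigma)$. Combine this with (9) and let $\gamma\to0$. $\square$

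To prove Theorem 2, take a twin $\tilde f$ and put $A=\{|\tilde f-f^*|\ge1-\sqrt\varepsilon\}$. Markov's inequality gives $\mathbb P[X\in A^+]\le\bar\varepsilon$.

By the margin of the resistant task, $f^*(X+u)=f^*(X+v+u)=Y$ for all $\|u\|\le r$. The success event in Definition 1 therefore implies $X+v\in A^-$. Lemma 4 gives the result. $\square$

### A.5 Proof of Corollary 1

**(a)** Choose $c$ nearly attaining $B_\rho(S)$. Apply Lemma 2 with $\alpha=\Phi(-c)$ and $\delta$ slightly below $\Phi(S-c)$. The classifier equal to $1-f^*(z-v)$ on $A$ and to $f^*(z)$ elsewhere has risk at most $(1-\rho)\alpha+\rho(1-\delta)$.

**(b)** For a binary classifier $f$, put $A=\{f\ne f^*\}$. The margin gives

$$R_v(f)=(1-\rho)\,\mathbb P[X\in A^+]+\rho\,\mathbb P[X+v\notin A^-].$$

In particular, $R_v(f^*)=\rho$. Given any sequence of classifiers, pass to a subsequence that attains the limit inferior of the risk and along which $\mathbb P[X\in A^+]\to\alpha_0$.

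If $\alpha_0=1$, the limiting risk is at least $1-\rho\ge B_\rho(S)$. Otherwise, apply Lemma 4 with any $\alpha\in(\alpha_0,1)$. The limiting risk is then at least $B_\rho(S)-(\alpha-\alpha_0)$. Let $\alpha\downarrow\alpha_0$.

**(c)** Letting $c\to\infty$ shows that $B_\rho(S)\le\rho$. The Gaussian tail estimate gives $\Phi(-\ell)/\rho\to0$ and $\Phi(1-\ell)/\rho\to\infty$.

If $S-\ell\to+\infty$, take $c=\ell$. If $S-\ell\to-\infty$, split at $c=\ell-1$. For $c\le\ell-1$, the first term in the definition of $B_\rho(S)$ eventually exceeds $\rho$. For $c>\ell-1$, the second term is at least $\rho\,\Phi(\ell-1-S)=(1-o(1))\rho$. $\square$

### A.6 Proof of Proposition 2

Write $\omega=1-\psi'\in[0,1]$. For $y\in I$ and $u\in\mathbb R$, put $w=\eta/2-u$. Then

$$\psi(y+u-\eta/2)-\psi(y)-\frac{u^2}\eta=\left[\int_{y-w}^y\omega-\frac{w^2}\eta\right]-\frac\eta4 .$$

The bracket is nonpositive if $w\le0$ or $w\ge\eta$. If $0<w<\eta$, then (3) gives $\omega^2\le\bar\omega^2$ on $[y-w,y]$, where

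$$\bar\omega^2=\lambda^2-k^2\psi(y)^2+2\lambda k\eta .$$

So in every case the bracket is at most $\max_w(\bar\omega w-w^2/\eta)=\eta\bar\omega^2/4$.

Now let $u\in\mathbb R^d$ with $\|u\|\le r$, and sum this inequality over the pairs $(s_ix_i,s_iu_i)$. With

$$W=\sum_is_i\psi(x_i),\qquad Q=\sum_i\psi(x_i)^2,\qquad\Delta=\xi^2(1-\lambda^2-2\lambda k\eta)-4r^2,$$

we obtain

$$\sup_{\|u\|\le r}\sum_i\psi\big(s_i(x_i+u_i)-\eta/2\big)\le W-\frac{\eta k^2}4Q-\frac\Delta{4\eta}.$$

For $\beta=\eta k^2/2$, the inequality $\cosh z\le e^{z^2/2}$ gives $\mathbb E\exp(\beta W-\beta^2Q/2)\le1$. By Markov's inequality, the right side above is nonnegative with probability at most $\exp(-k^2\Delta/8)$. This bounds the first event.

Since $\psi$ is odd, $x+v+u\notin A$ is equivalent to $\sum_i\psi(s_i(-x_i-u_i)-\eta/2)\ge0$. The same estimate, applied to $-x$, bounds the second event. $\square$
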